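# Multicategory Support Vector Machines for Arbitrary Costs with $k^{1/2+o(1)}$ Scores per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Lin and Wahba showed that every $k\times k$ matrix of misclassification costs admits a convex piecewise linear loss whose population minimizer is the code of the Bayes class. For general costs, their loss and its piecewise linear successors make each observation involve at least $k-1$ fitted functions. We prove that $O(\sqrt k\log^2k)$ suffice for every cost matrix. The new loss is the value of a linear program of polynomial size and satisfies a linear excess risk bound. Its minimizers contain the code of the Bayes class whenever that class is unique and all class probabilities are positive. The kernel expansion has $O(n\sqrt k\log^2k)$ coefficients in place of $n(k-1)$, and the exponent $1/2$ cannot be lowered. The construction represents each class by many score vectors. We show that this is necessary: with one code per class, some cost matrices require order $k$ scores per class.

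**Key words:** cost-sensitive classification, Fisher consistency, piecewise linear loss, representer theorem, linear programming

## 1 INTRODUCTION

The Support Vector Machine (SVM) aims at the Bayes decision rule without first estimating the class probabilities. Lee, Lin and Wahba (2003) carried this property over to $k$ classes with arbitrary misclassification costs. Their main result, Lemmas 1 and 3 of their paper, identifies the population minimizer of a generalized hinge loss as the code of the Bayes class. In the resulting Multicategory Support Vector Machine (MSVM), the loss of one observation involves $k-1$ fitted functions, or *scores*. Each observation therefore contributes $k-1$ free coefficients to the solution. This paper asks how far that number can be reduced when nothing is assumed about the costs.

The consistency of multicategory losses was studied further by Zhang (2004), Tewari and Bartlett (2007) and Liu (2007). Ávila Pires, Ghavamzadeh and Szepesvári (2013) derived excess risk bounds for losses of the MSVM type with unequal costs. Other piecewise linear losses for general costs appear in Asif, Xing, Behpour and Ziebart (2015) and Duchi, Khosravi and Ruan (2018). The closest general theory is that of Finocchiaro, Frongillo and Waggoner (2024). They showed that every discrete loss can be embedded in a convex piecewise linear loss, and that an embedding yields consistency with a linear excess risk bound. For a general cost matrix, all of these piecewise linear constructions involve at least $k-1$ scores per observation.

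There are two natural ways to economize. One is to fit fewer functions in total. Ramaswamy and Agarwal (2016) proved that a consistent convex loss needs $k-1$ functions even for equal costs; see Nueve, Waggoner, Kimpara and Finocchiaro (2024) for partial consistency below that number. The other is to let each observation involve only some of the functions. The hierarchical softmax of Morin and Bengio (2005) involves about $\log_2k$ of them. However, it estimates all the class probabilities, and smooth, locally strongly convex losses have at best square root excess risk bounds (Frongillo and Waggoner 2021). The filter tree of Beygelzimer, Langford and Ravikumar (2009) is a sequence of binary problems rather than one convex problem, and its cost-sensitive version uses each observation at all $k-1$ nodes.

We follow the second route and keep the loss convex and piecewise linear. For every cost matrix we construct a consistent loss in which each class involves $O(\sqrt k\log^2k)$ scores. To our knowledge, no sublinear bound was known. The difficulty is that any set of classes may have probability zero at a given point. A constraint entrusted to a few classes is then enforced by none. We overcome this by letting auxiliary scores reassign the constraints to classes that are present, within a single convex problem.

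Section 2 fixes notation and Section 3 reviews the MSVM. Section 4 contains the main theorem, the construction and the representer theorem. Lower bounds are given in Section 5, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 MISCLASSIFICATION COSTS AND THE BAYES RULE

Let $(X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$. A *cost matrix* is a nonnegative $k\times k$ matrix $L=(l_{yj})$ with zero diagonal, where $l_{yj}$ is the cost of assigning a member of class $y$ to class $j$. Sampling bias can be absorbed into $L$, as in Lee et al. (2003). The equal cost matrix, with all off-diagonal entries 1, is denoted by $Q$.

Fix $\mathbf x$ and write $p_y=P(Y=y\mid X=\mathbf x)$. Put

$$W_j(p)=\sum_yp_yl_{yj},\qquad W^*(p)=\min_jW_j(p).$$

A class attaining the minimum is a *Bayes class* for $p$.

A *loss* consists of convex functions $\ell_1,\dots,\ell_k:R^d\to[0,\infty)$ of a score vector $w$. Its conditional risk is $R_p(w)=\sum_yp_y\ell_y(w)$, with infimum $R_p^*$. For a piecewise linear loss the infimum is attained. Such a loss is *Fisher consistent* through a rule $\phi:R^d\to\{1,\dots,k\}$ if, for every $p$, the rule maps every minimizer of $R_p$ to a Bayes class.

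## 3 MULTICATEGORY SUPPORT VECTOR MACHINES

The code of class $j$ is the vector $\mathbf v_j\in R^k$ with $j$th entry 1 and all other entries $-1/(k-1)$. On vectors $\mathbf f$ whose entries sum to zero, the MSVM loss is

$$\ell_y(\mathbf f)=\sum_{j\ne y}l_{yj}\Big(f_j+\frac1{k-1}\Big)_+ . \tag{1}$$

Lemma 3 of Lee et al. (2003) states that the conditional risk is minimized by the code of the Bayes class. With $\kappa=k/(k-1)$, the loss thus satisfies

$$\ell_y(\mathbf v_j)=\kappa\,l_{yj}\ \text{ for all }y,j,\qquad \mathbf v_j\text{ minimizes }R_p\text{ whenever }j\text{ is a Bayes class for }p. \tag{2}$$

When the off-diagonal costs are positive, (1) involves $k-1$ scores for every class.

## 4 A MULTICATEGORY SVM WITH FEW SCORES PER OBSERVATION

Throughout this section $k\ge3$, $g=\lceil\sqrt k\,\rceil$ and $\Delta=\lfloor\log_2k\rfloor+5$.

**Theorem 1.** *There are a dimension $d=O(k^{3/2})$ and sets $I_1,\dots,I_k\subset\{1,\dots,d\}$, depending only on $k$, with*

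$$|I_y|\le45\,g\,\Delta\lceil\log_2g\rceil=O(\sqrt k\log^2k),$$

*for which the following holds. For every cost matrix $L$ there are a convex piecewise linear loss on $R^d$, with $\ell_y$ involving only the coordinates in $I_y$, and a measurable rule $\phi$, such that:*

*(a) If all $p_y$ are positive and $j$ is the only Bayes class, then the first $k$ coordinates of every minimizer of $R_p$ form the code $\mathbf v_j$.*

*(b) For every probability vector $p$ and every $w\in R^d$,*

$$W_{\phi(w)}(p)-W^*(p)\le k\,\big(R_p(w)-R_p^*\big).$$

*In particular, the loss is Fisher consistent through $\phi$.*

*(c) Each $\ell_y(w)$ is the value of a linear program with $O(k^{5/2})$ variables and constraints. The class $\phi(w)$ is found from $k$ linear feasibility problems of at most that size.*

Taking expectations over $X$ in (b) bounds the excess misclassification cost of any score function by $k$ times its excess risk. Some condition on $p$ is needed in (a): if only two classes are present and $k$ is large, then $R_p$ involves fewer than $k$ coordinates.

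The idea of the construction is as follows. Regard a randomized decision as a $g\times g$ array $q$ of probabilities. A team of at most $g$ present classes can hold a copy of $q$, with one member responsible for each row and its matching column. Two teams can compare their copies, because a row and a column share just one entry. A team can also compute the expected costs $(Lq)_y$ for any $g$ classes. Section 4.1 selects the teams, Section 4.2 describes what they hold, and Section 4.3 assembles the loss.

### 4.1 Pools and Signals

We begin with a standard random expander, in the manner of Pinsker (1973).

**Lemma 1.** *There are sets $O_1,\dots,O_{4g}\subset\{1,\dots,k\}$, called pools, such that each class lies in at least one and at most $\Delta$ pools, and every set of $g$ classes meets at least $2g$ pools.*

Next we form a tree of *blocks*. The root is $B_0=\{1,\dots,k\}$. Every block with more than $g$ classes is split into two children whose sizes differ by at most one. There are fewer than $4g$ blocks, and each class lies in at most $\lceil\log_2g\rceil$ split blocks. The pooled probabilities in a block $B$ are

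$$a^B_m(p)=\sum_{y\in B\cap O_m}p_y,\qquad m=1,\dots,4g.$$

For each block $B$ we define functions of $a\in R^{4g}$, called *signals*. For $y\in B$ let $\tau_y=\min\{a_m:y\in O_m\}$, which is the usual decoding statistic of group testing (Kautz and Singleton 1964). Let $\tau^*$ be the $(g+1)$st largest of these numbers, with $\tau^*=0$ if $|B|\le g$. Let $b$ be the $(2g)$th largest entry of $a$, and put $\sigma_m=\sum_{m'\le m}\min(a_{m'},b)$. The signals are

$$\psi_y=\tau_y-\tau^*\quad(y\in B),\qquad \psi_{m\alpha}=\min\{a_m,\ \sigma_m-(2\alpha-2)b,\ 2\alpha b-\sigma_m\}, \tag{3}$$

for $1\le m\le4g$ and $1\le\alpha\le g$. A positive $\psi_{m\alpha}$ will put pool $m$ in charge of row $\alpha$ and column $\alpha$. Given $p$, we evaluate the signals of $B$ at $a^B(p)$. We call $B$ *heavy* if $\tau^*>0$ and *light* otherwise. Unsplit blocks are light.

**Lemma 2.** *For every $p$ and every block $B$:*

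*(i) At most $g$ of the $\psi_y$ are positive. For each $m$, at most one of the $\psi_{m\alpha}$ is positive.*

*(ii) If $B$ is light, then $\psi_y>0$ for every $y\in B$ with $p_y>0$.*

*(iii) If $B$ is heavy, then for each $\alpha$ there are a pool $m$ with $\psi_{m\alpha}>0$ and a class $y\in B\cap O_m$ with $p_y>0$.*

The signals are neither convex nor concave in general. Their signs can nevertheless be read from the solutions of a linear program. Hertrich and Loho (2024) use a related passage from rectifier networks to linear programs.

**Lemma 3.** *For each block $B$ there are a polytope $Z^B$, a linear map $U^B$ from its ambient space to $R^{4g}$, and, for each signal $\psi$, an affine function $\eta$ that is nonnegative on $Z^B$. The polytope is given by $O(k^2)$ variables and inequalities. For every $a\in R^{4g}$:*

*(i) Every minimizer $\xi$ of $a\cdot U^B\xi$ over $Z^B$ has $\eta(\xi)=0$ for all signals with $\psi(a)>0$.*

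*(ii) There is a minimizer $\xi^B(a)$, taken from a finite set that does not depend on $a$, with $\eta(\xi^B(a))\ge1$ for all signals with $\psi(a)\le0$.*

We write $\eta^B_y$ and $\eta^B_{m\alpha}$ for the affine functions belonging to the signals (3).

### 4.2 Scores and Witnesses

Place the $k$ possible decisions $j$ in distinct cells $(\alpha,\beta)$ of a $g\times g$ array. A probability vector $q$ on decisions is then an array $(q_{\alpha\beta})$, and we write $l_{y,\alpha\beta}$ for $l_{yj}$. Both are zero on unused cells. The score vector $w$ consists of:

- vectors $\mathbf f\in R^k$ (the first $k$ coordinates), $z\in R^k$ and $\rho\in R^g$, and a $4g\times g$ array $D^0$;
- for each block $B$, vectors $u^B\in R^{4g}$ and $G^B\in R^g$;
- for each split block $B$, five $4g\times4g$ arrays, namely $D^{BB}$ and, for each child $C$ of $B$, $D^{BC}$ and $E^{BC}$.

Hence $d=O(g^3)$. The set $I_y$ of coordinates that class $y$ *reads* consists of:

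- $z_y$, all of $\rho$, $u^{B_0}$ and $G^{B_0}$, and the rows $m$ of $D^0$ with $y\in O_m$;
- if $y\le g$, column $y$ of $D^0$ and the $f_j$ with $j$ in column $y$ of the decision array;
- for each split block $B\ni y$, the vectors $u^C$ and $G^C$ of both children, and row $m$ and column $m$ of each of its five arrays, for every $m$ with $y\in O_m$.

Since $\Delta\ge6$,

$$|I_y|\le(12+\Delta)g+(10+40\Delta)\,g\lceil\log_2g\rceil\le45\,g\,\Delta\lceil\log_2g\rceil .$$

The scores are tied together by hidden variables: a probability vector $q$ on decisions and, for each block $B$, a point $\xi^B\in Z^B$ and a $g\times g$ array $F^B$. We impose

$$f_j=\frac{kq_j-1}{k-1},\quad z=Lq,\quad \rho_\alpha=\sum_\beta q_{\alpha\beta},\quad u^B=U^B\xi^B,\quad G^B_\beta=\sum_\alpha F^B_{\alpha\beta}, \tag{4}$$

and, for all values of the indices,

$$\Big|\sum_\beta F^B_{\alpha\beta}\,y^{\beta-1}-\sum_\beta l_{y,\alpha\beta}\,q_{\alpha\beta}\Big|\le\Lambda\,\eta^B_y\qquad(y\in B), \tag{5}$$

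$$|D^0_{m\beta}-q_{\alpha\beta}|\le\Lambda\,\eta^{B_0}_{m\alpha}, \tag{6}$$

$$|D^{BC}_{mm'}-q_{\alpha\beta}|\le\Lambda\,(\eta^B_{m\alpha}+\eta^C_{m'\beta})\qquad(B\text{ split};\ C=B\text{ or a child of }B), \tag{7}$$

$$|E^{BC}_{mm'}-F^C_{\alpha\beta}|\le\Lambda\,(\eta^B_{m\alpha}+\eta^B_{m'\beta})\qquad(C\text{ a child of }B). \tag{8}$$

Here $\Lambda$ is a positive constant, each $\eta^B$ is evaluated at $\xi^B$, and $y^{\beta-1}$ is a power of the integer $y$. Thus row $\alpha$ of $F^B$ lists the coefficients of a polynomial that interpolates partial expected costs. The system (4)–(8) is linear. An inequality becomes an equation when its $\eta$'s vanish.

**Lemma 4.** *The constant $\Lambda$ can be chosen so that, for every $p$ and $j$, the system has a solution in which $q$ is the point mass at $j$ and $\xi^B=\xi^B(a^B(p))$ for all $B$.*

Fix such a $\Lambda$. A *witness* for class $y$ at $w$ is a solution of the system whose scores agree with $w$ on $I_y$. Different classes may have different witnesses, as in the local polytope relaxation of a graphical model (Wainwright and Jordan 2008). Define

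$$A_y(w)=\sum_{B\ni y}\ \sum_{m:\,y\in O_m}u^B_m,\qquad H(p)=\sum_B\min_{\xi\in Z^B}a^B(p)\cdot U^B\xi .$$

The function $H$ is concave and piecewise linear. The next lemma is the central step. It obtains one randomized decision from the separate witnesses, whichever classes are present.

**Lemma 5.** *Let $S=\{y:p_y>0\}$, and suppose every $y\in S$ has a witness at $w$. Then $p\cdot A(w)\ge H(p)$. If equality holds, there is a probability vector $q$ with $z_y=(Lq)_y$ for all $y\in S$. If moreover $S=\{1,\dots,k\}$, this $q$ can be taken to satisfy $f_j=(kq_j-1)/(k-1)$ for all $j$.*

### 4.3 The Loss Function

Let $\delta_y(w)$ be the minimum of $\sum_{s\in I_y}|w_s-w'_s|$ over the score vectors $w'$ of solutions of (4)–(8). This function is convex and piecewise linear, and it vanishes exactly when $y$ has a witness at $w$. The loss in Theorem 1 is

$$\ell_y(w)=z_y+N\,A_y(w)+M\,\delta_y(w), \tag{9}$$

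up to an additive constant that makes it nonnegative. The constants $N$ and $M$ depend on $L$, but not on $p$. All three terms involve only coordinates in $I_y$.

For the classification rule, consider the following linear system in a probability vector $q$ and points $\xi^B\in Z^B$, with $\ell_y$ as in (9):

$$(Lq)_y+N\sum_{B\ni y}\ \sum_{m:\,y\in O_m}(U^B\xi^B)_m\le\ell_y(w),\qquad y=1,\dots,k. \tag{10}$$

The proof of Theorem 1 shows that (10) is always solvable. We let $\phi(w)$ be the least $j$ for which it has a solution with $q_j\ge1/k$.

### 4.4 The Representer Theorem

Let $H_K$ be a reproducing kernel Hilbert space with kernel $K$. Given data $(\mathbf x_i,y_i)$, $i=1,\dots,n$, and $\lambda>0$, fit $w_s(\mathbf x)=b_s+h_s(\mathbf x)$ with $h_s\in H_K$ by minimizing

$$\frac1n\sum_{i=1}^n\ell_{y_i}(w(\mathbf x_i))+\frac\lambda2\sum_{s=1}^d\|h_s\|^2_{H_K}. \tag{11}$$

The argument of Kimeldorf and Wahba (1971) gives the following counterpart of Theorem 1 of Lee et al. (2003).

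**Corollary 1.** *Every minimizer of (11) has the form*

$$w_s(\mathbf x)=b_s+\sum_{i:\,s\in I_{y_i}}c_{is}K(\mathbf x_i,\mathbf x),\qquad s=1,\dots,d.$$

*The total number of coefficients $c_{is}$ is $O(n\sqrt k\log^2k)$, for every cost matrix and every data set.*

By Theorem 1(c), the fit is a convex quadratic program of size polynomial in $n$ and $k$.

## 5 LOWER BOUNDS

The minimizers of the new risk record the signs of the signals as well as the Bayes class, so each class is represented by many score vectors. This cannot be avoided. Among losses with the single-code property (2), the original MSVM has the optimal order in the worst case, even if arbitrary linear combinations of scores are counted as one score each.

**Theorem 2.** *Let $k\ge8$ and $t=\lfloor k/4\rfloor$. There is a cost matrix with positive off-diagonal entries for which the following holds. Suppose a convex loss on some $R^d$ satisfies (2) for some $\kappa>0$ and some points $\mathbf v_1,\dots,\mathbf v_k\in R^d$. If $\ell_y$ depends on $w$ only through $r_y$ linear functionals, then*

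$$\sum_yr_y\ge t^2-3t=k^2/16-O(k).$$

To place the exponent in Theorem 1, we also record a parameter count. The method is that of Fiorini, Rothvoß and Tiwary (2012) for generic polygons.

**Proposition 1.** *Let $k\ge3$. For almost every cost matrix in a neighborhood of $Q$, any piecewise linear loss that is Fisher consistent through some rule has a component $\ell_y$ involving at least $\sqrt{k-2}-1$ coordinates.*

In the worst case over cost matrices, the least number of scores per observation is therefore $k^{1/2+o(1)}$ for consistent piecewise linear losses. It is of order $k$ for losses with one code per class.

## 6 CONCLUDING REMARKS

We have shown that a convex piecewise linear loss can implement the Bayes rule for arbitrary costs while each observation involves only $k^{1/2+o(1)}$ scores. The same sets of scores serve all cost matrices.

The result is asymptotic in $k$, and we do not claim a faster algorithm. With our unoptimized constants, the bound on $|I_y|$ falls below $k-1$ only when $k$ is of the order of $10^9$. The construction uses $O(k^{3/2})$ functions in all, and its linear programs are larger than that of (1). We have not estimated $N$, $M$ or $\Lambda$, which would enter any bound on the estimation error.

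Two questions remain. One is whether the factor $\log^2k$ can be removed. The other is whether the number of hinge terms, rather than of scores, can be made sublinear for every cost matrix.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** Let each class join $\Delta$ pools, drawn independently and uniformly with replacement. The probability that all draws of $g$ given classes fall among $2g$ given pools is $2^{-g\Delta}$. There are at most $k^g2^{4g}$ choices of these classes and pools. Since $\Delta>\log_2k+4$, with positive probability none of these events occurs. □

**Proof of Lemma 2.** At most $g$ numbers in a list exceed its $(g+1)$st largest, and the case $|B|\le g$ is trivial. If $\psi_{m\alpha}>0$, then $\sigma_m$ lies in the open interval $((2\alpha-2)b,\,2\alpha b)$. These intervals are disjoint, which proves (i).

If $B$ is light, then $\psi_y=\tau_y\ge p_y$, which proves (ii).

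If $B$ is heavy, more than $g$ classes have $\tau_y>0$, and every pool containing one of them has $a_m>0$. Lemma 1 gives $b>0$, and $\sigma_{4g}\ge2gb$. Let $m$ be the first index with $\sigma_m>(2\alpha-2)b$. With $\sigma_0=0$, the increment $\sigma_m-\sigma_{m-1}=\min(a_m,b)$ lies in $(0,b]$. Hence $a_m>0$ and $\sigma_m\le(2\alpha-1)b$, so $\psi_{m\alpha}>0$. Since $a_m>0$, the set $B\cap O_m$ contains a class of positive probability. □

**Proof of Lemma 3.** We have $\min(x,x')=x-(x-x')_+$ and $\max(x,x')=x'+(x-x')_+$. A list can be sorted by a fixed sequence of quadratically many such operations. The signals of $B$ therefore occur among functions $\psi_1,\dots,\psi_J$, with $J=O(k^2)$, defined recursively by

$$\psi_i(a)=\nu_i\cdot a+\sum_{s<i}\mu_{is}\,(\psi_s(a))_+$$

for fixed vectors $\nu_i$ and numbers $\mu_{is}$. Put

$$c_i(\xi)=\gamma_i+\sum_{s>i}\mu_{si}\xi_s,\qquad Z^B=\{\xi\in R^J:0\le\xi_i\le c_i(\xi)\text{ for all }i\}.$$

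Choose $\gamma_J,\gamma_{J-1},\dots,\gamma_1$ in turn so that $c_i(\xi)\ge1$ whenever $\xi_{i+1},\dots,\xi_J$ satisfy their constraints. This is possible because those constraints define a bounded set. Let $U^B\xi=-\sum_i\xi_i\nu_i$ and $\eta_i(\xi)=c_i(\xi)-\xi_i$.

Multiplying the recursion by $\xi_i$ and summing gives

$$\sum_i\xi_i\psi_i=-a\cdot U^B\xi+\sum_i(c_i(\xi)-\gamma_i)(\psi_i)_+ .$$

Hence

$$a\cdot U^B\xi=\sum_i\big[\eta_i(\xi)(\psi_i)_++\xi_i(-\psi_i)_+\big]-\sum_i\gamma_i(\psi_i)_+ .$$

The last sum does not involve $\xi$, and each bracket is nonnegative on $Z^B$.

Define $\xi^B(a)$ by downward recursion, with $\xi_i=c_i(\xi)$ if $\psi_i(a)>0$ and $\xi_i=0$ otherwise. All brackets vanish at this point. It is therefore a minimizer, and all brackets vanish at every minimizer, which gives (i). The point is determined by the set $\{i:\psi_i(a)>0\}$, and $\eta_i=c_i\ge1$ for $i$ outside that set. This gives (ii). □

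**Proof of Lemma 4.** Take $q$ and the $\xi^B$ as stated. Call an inequality in (5)–(8) *active* if all the signals belonging to its right side are positive. By Lemma 3, the right side is zero for an active inequality and at least $\Lambda$ for any other.

By Lemma 2(i), for given $B$ and $\alpha$ at most $g$ of the inequalities (5) are active. Satisfy them by taking row $\alpha$ of $F^B$ to be the coefficients of the interpolating polynomial of least degree, which is less than $g$. By Lemma 2(i) again, each entry of an array $D$ or $E$ occurs in at most one active inequality. Give it the value which that inequality prescribes, or zero if there is none. Define the remaining scores by (4).

The resulting point does not depend on $\Lambda$. Only finitely many such points arise as $p$ and $j$ vary. It suffices to take $\Lambda$ larger than all left sides of (5)–(8) at all of them. □

**Proof of Lemma 5.** We have $p\cdot A(w)=\sum_Ba^B(p)\cdot u^B$. If $B$ misses $S$, then $a^B(p)=0$. Otherwise a class in $S\cap B$ reads $u^B$, so $u^B\in U^BZ^B$. In both cases the term for $B$ is at least the corresponding term of $H(p)$. This proves the inequality.

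Suppose equality holds, so that it holds for each block. Fix a witness for each $y\in S$, and denote its probability vector by $q^{(y)}$. If $y\in S$ reads $u^B$, then the point $\xi^B$ in its witness minimizes $a^B(p)\cdot U^B\xi$. Lemma 3(i) gives the following fact, which we use in every step below.

> If $y\in S$ reads $u^B$, then in the witness of $y$ the function $\eta$ of every positive signal of $B$ vanishes.

Recall that $y$ reads $u^B$ and $G^B$ for every block containing $y$ and for every child of such a block.

*Step 1: light blocks.* Let $C$ be light and $y\in S\cap C$. By Lemma 2(ii), the inequalities (5) for $C$ and $y$ are equations in the witness of any $y'\in S$ that reads $u^C$ and $G^C$. Summing them over $\alpha$ and using (4),

$$\sum_\beta G^C_\beta\,y^{\beta-1}=(Lq^{(y')})_y . \tag{12}$$

Taking $y'=y$, which also reads $z_y$, gives

$$z_y=\sum_\beta G^C_\beta\,y^{\beta-1}. \tag{13}$$

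If the root is light, fix any $y'\in S$. Then (12) and (13) with $C=B_0$ give $z_y=(Lq^{(y')})_y$ for all $y\in S$, as required. When $S$ contains every class the root is heavy, because $k>g$. We may therefore assume from now on that the root is heavy.

*Step 2: a heavy block holds a probability vector.* For each heavy block $B$ and each $\alpha$, choose a pool $m^B_\alpha$ and a class $y^B_\alpha\in S\cap B$ in that pool, as in Lemma 2(iii). Let $q^B_{\alpha\beta}$ be the entry of $D^{BB}$ in position $(m^B_\alpha,m^B_\beta)$. Both $y^B_\alpha$ and $y^B_\beta$ read this entry, and the corresponding inequality (7) is an equation in both witnesses. Hence

$$q^B_{\alpha\beta}=q^{(y^B_\alpha)}_{\alpha\beta}=q^{(y^B_\beta)}_{\alpha\beta}. \tag{14}$$

Thus row $\alpha$ of $q^B$ is nonnegative, vanishes on unused cells, and sums to $\rho_\alpha$. Every witness shows that $\sum_\alpha\rho_\alpha=1$. So $q^B$ is a probability vector on decisions.

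*Step 3: the copies agree.* Let $C$ be a heavy child of a heavy block $B$. The entry of $D^{BC}$ in position $(m^B_\alpha,m^C_\beta)$ is read by $y^B_\alpha$ and by $y^C_\beta$, and both classes read $u^B$ and $u^C$. By (7) and (14), the first witness shows that this entry is $q^B_{\alpha\beta}$, and the second that it is $q^C_{\alpha\beta}$. Hence $q^C=q^B$. Put $q=q^{B_0}$.

*Step 4: the costs are correct.* Let $y\in S$. Let $C$ be the first light block on the path from the root through the blocks containing $y$, and let $B$ be its parent. By Step 3, $q^B=q$. Let $\theta_{\alpha\beta}$ be the entry of $E^{BC}$ in position $(m^B_\alpha,m^B_\beta)$. By (8), it equals $F^C_{\alpha\beta}$ in the witness of $y^B_\alpha$, and also in the witness of $y^B_\beta$.

Using (4) in the witness of $y^B_\beta$ gives

$$G^C_\beta=\sum_\alpha\theta_{\alpha\beta}.$$

Using (5) for $C$ and $y$ in the witness of $y^B_\alpha$, together with (14), gives

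$$\sum_\beta\theta_{\alpha\beta}\,y^{\beta-1}=\sum_\beta l_{y,\alpha\beta}\,q_{\alpha\beta}.$$

Sum the last equation over $\alpha$ and apply (13). The result is $z_y=(Lq)_y$.

*Step 5: the code.* Suppose $S$ contains every class, and let $j$ occupy cell $(\alpha,\beta)$. The entry of $D^0$ in position $(m^{B_0}_\alpha,\beta)$ is read by $y^{B_0}_\alpha$ and by class $\beta$. By (6) and (14), it equals both $q_j$ and $q^{(\beta)}_j$. Class $\beta$ also reads $f_j$, so (4) gives $f_j=(kq_j-1)/(k-1)$. □

**Proof of Theorem 1.** We use the bound of Hoffman (1952): for a solvable finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation. It has the following immediate consequence.

> Let $\chi$ be convex, piecewise linear and nonnegative on a polyhedron $P$, with nonempty zero set in $P$. If a linear function $c$ is at least $c_0$ on that zero set, then $c+T\chi\ge c_0$ on $P$ for all sufficiently large $T$.

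*Choice of constants.* Divide the probability simplex into finitely many polytopes on each of which both $W^*$ and $H$ are linear. Let $\mathcal V$ be the finite set of their vertices.

For $p\in\mathcal V$, let $P_p=\{w:p\cdot\delta(w)=0\}$, which is a polyhedron. By Lemma 5, the function $p\cdot A-H(p)$ is nonnegative on $P_p$. Where it vanishes, $p\cdot z=p\cdot Lq\ge W^*(p)$. By Lemma 4 it does vanish somewhere on $P_p$. Hence there is one constant $N_0\ge0$ such that

$$p\cdot z+N_0\,(p\cdot A(w)-H(p))\ge W^*(p)\qquad(p\in\mathcal V,\ w\in P_p).$$

Apply the consequence of Hoffman's bound twice more, with $P=R^d$ and $\chi=p\cdot\delta$. We obtain $M_0\ge0$ such that, for all $w\in R^d$ and $p\in\mathcal V$,

$$p\cdot z-W^*(p)+N_0\,(p\cdot A(w)-H(p))+M_0\,p\cdot\delta(w)\ge0, \tag{15}$$

$$p\cdot A(w)-H(p)+M_0\,p\cdot\delta(w)\ge0. \tag{16}$$

For fixed $w$, both left sides are linear in $p$ on each polytope of the subdivision. So (15) and (16) hold for every probability vector $p$.

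Take $N=N_0+1$ and $M=2M_0+1$ in (9). Then $R_p(w)-W^*(p)-NH(p)$ is the sum of three nonnegative terms: the left side of (15), the left side of (16), and $p\cdot\delta(w)$. All three vanish at the solution in Lemma 4 when $j$ is a Bayes class. Therefore

$$R_p^*=W^*(p)+NH(p). \tag{17}$$

Taking $p$ to be a point mass shows that each $\ell_y$ is bounded below. Adding a constant makes the loss nonnegative and changes neither minimizers nor excess risks.

*Part (a).* At a minimizer the three terms vanish. Hence $p\cdot\delta(w)=0$, $p\cdot A(w)=H(p)$ and $p\cdot z=W^*(p)$. The vector $q$ of Lemma 5 then satisfies $\sum_iq_iW_i(p)=W^*(p)$. So $q$ is the point mass at the Bayes class $j$, and $\mathbf f=\mathbf v_j$.

*Part (b).* Let $\mathcal K\subset R^k$ be the polytope of vectors formed by the left sides of (10). By (17),

$$\min_{\zeta\in\mathcal K}p\cdot\zeta=R^*_p\le p\cdot\ell(w)\quad\text{for every probability vector }p.$$

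The minimax theorem gives $\zeta\in\mathcal K$ with $\zeta\le\ell(w)$ in every coordinate. Thus (10) is solvable and $\phi(w)$ is defined. For each $j$, the set of $w$ admitting a solution with $q_j\ge1/k$ is closed, so $\phi$ is measurable.

Take a solution with $q_{\phi(w)}\ge1/k$ and average (10) with weights $p_y$. This gives $R_p(w)\ge p\cdot Lq+NH(p)$. By (17),

$$R_p(w)-R_p^*\ge\sum_jq_j\big(W_j(p)-W^*(p)\big)\ge\frac1k\big(W_{\phi(w)}(p)-W^*(p)\big).$$

*Part (c).* There are $O(g)$ blocks. Each contributes $O(k^2)$ variables and inequalities through $Z^B$, and $O(g^4)=O(k^2)$ through (4)–(8). The linear programs defining $\delta_y$, and the systems (10), therefore have $O(k^{5/2})$ variables and constraints. □

**Proof of Corollary 1.** The first term of (11) depends on $h_s$ only through its values at those $\mathbf x_i$ with $s\in I_{y_i}$. Projecting $h_s$ onto the span of the corresponding functions $K(\mathbf x_i,\cdot)$ preserves these values. It strictly lowers the norm unless $h_s$ already lies in that span. The number of coefficients is $\sum_i|I_{y_i}|$. □

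**Proof of Theorem 2.** Gale (1956) showed that for positive integers $t$ and $m$ there are $2m+t-1$ unit vectors in $R^t$ such that every open half-space bounded by a hyperplane through the origin contains at least $m$ of them. Take $m=t$, and index the vectors as $c_y$, $y\in T=\{t+1,\dots,4t-1\}$. Let $e_1,\dots,e_t$ be the standard basis of $R^t$.

Suppose $S\subset T$ omits fewer than $t$ elements. Every such half-space still contains some $c_y$ with $y\in S$, so these vectors generate $R^t$ as a cone. Representing $x-\sum_{y\in S}c_y$ in this cone shows that each $x\in R^t$ is a strictly positive combination of them. For each such $S$ and each $j\le t$, fix positive weights $p$ and $p'$ on $S$ with

$$\sum_{y\in S}p_yc_y=e_j,\qquad \sum_{y\in S}p'_yc_y=0.$$

We need not normalize the weights, since scaling changes neither minimizers nor Bayes classes.

Set $l_{yi}=2+c_{yi}$ for $y\in T$ and $i\le t$. Give all other off-diagonal entries one large value. There are finitely many pairs $(S,j)$, and $|S|\ge2$. So that value can be chosen large enough that no class above $t$ is a Bayes class for any of the fixed weights. The Bayes classes are then $\{1,\dots,t\}$ for $p'$, and $\{1,\dots,t\}\setminus\{j\}$ for $p$.

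Now consider a loss as in the theorem. Let $V_y\subset R^t$ be spanned by $(1,\dots,1)$ and the vectors $(h(\mathbf v_1),\dots,h(\mathbf v_t))$, where $h$ runs over the $r_y$ functionals of class $y$. We claim that each $e_j$ lies in $V_y$ for at least $t$ classes $y\in T$. The claim gives $\sum_{y\in T}(r_y+1)\ge t^2$, which implies the theorem.

Suppose the claim fails for $j$. Put $S=\{y\in T:e_j\notin V_y\}$, and take the corresponding $p$ and $p'$. For $b\in R^t$ write $\mathbf v(b)=\sum_{i\le t}b_i\mathbf v_i$. When $b$ is a probability vector, convexity gives $\ell_y(\mathbf v(b))\le\kappa\sum_ib_il_{yi}$. All of $\mathbf v_1,\dots,\mathbf v_t$ minimize $R_{p'}$, so none of these inequalities with $y\in S$ can be strict. Thus

$$\ell_y(\mathbf v(b))=\kappa\sum_{i\le t}b_il_{yi}\qquad(y\in S). \tag{18}$$

For $y\in S$ choose $\mu\perp V_y$ with $\mu_j=1$. The entries of $\mu$ sum to zero, and $\ell_y(\mathbf v(b))$ is unchanged when a multiple of $\mu$ is added to $b$. Applying this to (18) near the uniform vector gives $\sum_i\mu_il_{yi}=0$.

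Now let $b_j=-\epsilon$, and $b_i=(1+\epsilon)/(t-1)$ for $i\ne j$. For small $\epsilon>0$, the vector $b+\epsilon\mu$ is a probability vector. Hence (18) holds for this $b$ as well, for every $y\in S$. It follows that

$$R_p(\mathbf v(b))=\kappa\Big(2\sum_{y\in S}p_y-\epsilon\Big)<R_p(\mathbf v_i)\qquad(i\le t,\ i\ne j).$$

This contradicts (2). □

**Proof of Proposition 1.** Put $s=\lfloor k/2\rfloor+1$ and $\mathcal E=\{p\in R^k:W_1(p)=\dots=W_s(p)\}$. The space $\mathcal E^\perp$ is spanned by the differences of the first $s$ columns of $L$. The following two facts hold for $L=Q$, and they persist for $L$ near $Q$:

- Projection onto the first $s$ coordinates is injective on $\mathcal E^\perp$.
- The positive vectors $p$ whose Bayes classes are exactly $1,\dots,s$ form a nonempty, relatively open subset $\mathcal U$ of $\mathcal E$.

Assume also that the off-diagonal costs are algebraically independent over the rationals. This excludes a null set.

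Let $\ell_y$ involve a set $I_y$ of $r_y$ coordinates. The set $\{\zeta:\zeta\ge\ell(w)\text{ for some }w\}$ is a polyhedron whose recession cone is the nonnegative orthant. For positive $p$, let $\mathcal D(p)$ be the direction space of its face minimizing $p\cdot\zeta$.

We first find $p\in\mathcal U$ with $\mathcal D(p)=\mathcal E^\perp$. There are finitely many faces, and $p\perp\mathcal D(p)$. Since finitely many proper subspaces of $\mathcal E$ cannot cover $\mathcal U$, some $p\in\mathcal U$ has $\mathcal E\perp\mathcal D(p)$. Conversely, let $a\perp\mathcal D(p)$. For small $\epsilon>0$, the same face is optimal for both $p+\epsilon a$ and $p-\epsilon a$. If $a\notin\mathcal E$, these two vectors have no Bayes class in common, contrary to Fisher consistency. So $\mathcal D(p)=\mathcal E^\perp$.

Let $\mathcal M$ be the set of minimizers of $R_p$. Each $\ell_y$ is affine on $\mathcal M$, and the optimal face is $\ell(\mathcal M)$. Let $\Gamma_y\subset R^{r_y+1}$ be the direction space of the convex set $\{(w_{I_y},\ell_y(w)):w\in\mathcal M\}$. We claim that

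$$\mathcal D(p)=\{\zeta:\text{for some }w',\ (w'_{I_y},\zeta_y)\in\Gamma_y\text{ for all }y\}. \tag{19}$$

The left side is clearly contained in the right. For the converse, take $w^0$ in the relative interior of $\mathcal M$. For $(w',\zeta)$ as on the right and small $\epsilon$, we have $\ell(w^0\pm\epsilon w')=\ell(w^0)\pm\epsilon\zeta$. Optimality forces $p\cdot\zeta=0$. Both points are therefore minimizers, and $\zeta\in\mathcal D(p)$.

The reduced echelon basis of $\Gamma_y$ has at most $(r_y+1)^2/4$ free entries. By (19), $\mathcal E^\perp$ has a basis over the field $\mathbb F$ generated by all these entries. By injectivity, the last $k-s$ coordinates on $\mathcal E^\perp$ are linear functions of the first $s$, with coefficients in $\mathbb F$. Hence the $(k-s)(s-1)$ numbers $l_{yj}-l_{y1}$, with $y>s$ and $2\le j\le s$, lie in the field generated by $\mathbb F$ and $\{l_{ij}:i,j\le s\}$. Comparing transcendence degrees,

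$$\frac14\sum_y(r_y+1)^2\ge(k-s)(s-1)\ge\frac{k(k-2)}4 .$$

So some $r_y$ is at least $\sqrt{k-2}-1$. □
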